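# On Representing Ground States Exactly: Generic Coulomb Systems Need $3^{n/2}/\mathrm{poly}(n)$ Differentiable Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural wave functions such as the FermiNet are sums of generalized Slater determinants (GSDs). One GSD with discontinuous orbitals represents any anti-symmetric function. The orbitals used in practice, however, are differentiable in the particle positions and distances, and the targets are ground states. We consider $n$ bound Coulomb electrons of any given total spin. For an open dense set of smooth one-body perturbations supported in any given ball, an exact representation of the ground state needs at least $3^{n/2-2}/n^2$ real GSDs of this kind, whatever the network size. We also prove that $3n^4\,3^{\lfloor n/2\rfloor}$ GSDs with $C^1$ orbitals represent every smooth anti-symmetric function in three dimensions. So, up to polynomial factors, generic ground states are at least as hard as the worst smooth functions. We determine the worst-case count up to polynomial factors for $C^1$ orbitals in every dimension, and for $C^\infty$ orbitals in the plane, where it is $4^n$. The lower bounds concern exact representation and do not rule out approximation in energy.

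**Contents.** 1 Introduction · 2 Related Work · 3 Collision Tensors · 4 Differentiable Orbitals · 5 Smooth Orbitals · 6 Ground States · 7 From One-Body to Many-Body Potentials · 8 Discussion · A List of Notation

## 1 Introduction

**Generalized determinants.** Let $X=(x_1,\dots,x_n)$ be the positions of $n\ge2$ particles in $\mathbb R^d$. A matrix-valued function $\Phi(X)$ is *equivariant* if permuting the particles permutes its rows. If $\Phi$ is square, then $\det\Phi$ is anti-symmetric (AS). It is called a generalized Slater determinant (GSD), and the columns of $\Phi$ are its orbitals. The FermiNet [PSMF19] is a sum of GSDs computed by a neural network. Orbitals are real unless stated otherwise.

**The question.** Hutter [Hut20] proved that one GSD represents every AS function, using discontinuous orbitals when $d>1$. He asked what happens if the orbitals must be continuous, differentiable or smooth. He also suggested, with caveats, that extra determinants help in practice only because the networks have limited capacity. A hard AS function would not settle this, since the functions of interest are ground states. These form a very thin family: with the interaction fixed, a ground state in $3n$ variables is determined by a potential in three variables.

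**Main result.** We show that this family offers no exponential saving. Take an atom or molecule with a bound ground state of given total spin. Add a generic smooth one-body potential, as weak and as localized as desired. Then the ground state is not a Jastrow factor times a sum of fewer than $3^{n/2-2}/n^2$ GSDs whose orbitals are differentiable in positions and distances (Theorem 5). For 21 electrons of each spin, as in benzene, the bound exceeds 650,000. There is no restriction on how the orbitals are computed.

**Sharp rates.** We also construct $C^1$ orbitals that achieve this rate for every smooth AS function (Theorem 2). The table gives the number of GSDs needed for all smooth AS functions. The exponential entries are up to polynomial factors.

| Orbitals | $d=2$ | $d=3$ | Source |
|---|---|---|---|
| arbitrary | $1$ | $1$ | [Hut20] |
| $C^0$ | $\le 2n+1$ | $\le 3n+1$ | [YLG+24] |
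| $C^1$ | $2^{n/2}$ | $3^{n/2}$ | Theorem 2 |
| $C^\infty$ | $4^n$ | $\ge 4^n$ | Theorem 4 |

Coulomb ground states have cusps, and for them we prove only the lower bound. For smoothed Coulomb potentials both bounds apply.

**Content.** Section 3 shows that the leading term of a network at a collision of particles depends on few parameters. Sections 4 and 5 establish the worst-case counts. Section 6 reduces the main result to the claim that the leading term of a ground state satisfies no polynomial relation as the potential varies. Section 7 proves that claim, by showing that a relation valid for all one-body perturbations would survive $n$-body perturbations. Section 8 concludes.

## 2 Related Work

**Hutter (2020) [Hut20].** Besides the discontinuous construction, this paper gives single-GSD representations of smooth functions with smooth orbitals for $d=1$ and for $n=2$. It leaves the remaining cases open.

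**Ye et al. (2024) [YLG+24], Fu (2026) [Fu26].** Ye et al. represent every continuous AS function by $dn+1$ continuous GSDs, by sorting along generic directions. Fu builds a universal architecture with at most as many terms. We use sorting along generic directions too, but differentiability requires a decomposition into scales as well.

**Huang et al. (2021) [HLL21], Zweig and Bruna (2022) [ZB22].** Huang et al. compare dimensions to bound the number of polynomial GSDs needed for a generic AS polynomial of high degree. Their count is carried out for orbitals of equal degree. Our worst-case lower bounds also compare dimensions, but at one collision point and without degree assumptions. Zweig and Bruna separate the Slater and Jastrow ansätze. Neither lower bound concerns Coulomb ground states.

**Carleo and Rossi (2026) [CR26].** In up to three dimensions, one fixed complex determinant times smooth symmetric factors is dense in the energy norm. Our result implies that, for large $n$ and generic ground states, this convergence cannot occur with locally bounded second derivatives.

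**Generic eigenfunctions.** Uhlenbeck [Uhl76] studies eigenfunctions under perturbations that depend on all variables. One-body perturbations are much more restrictive. Garrigue [Gar21] studies their effect on the ground state and conjectures generic non-degeneracy, which we obtain along the way under our assumptions.

Section 7 draws on three earlier ideas. Limits of diffusion operators can be far more general than the operators themselves [CS02]. Suitable one-body fields can simulate other interactions [SV09]. In bilinear control, new potentials arise as squared gradients of available ones [DN21].

## 3 Collision Tensors

This section identifies the leading term of an AS function at a collision. We then count the parameters on which it depends for a network.

**Leading terms.** Fix a partition of $\{1,\dots,n\}$ into $q$ blocks of sizes $n_1,\dots,n_q$. Let $\Gamma$ be the group of permutations within blocks, and put $m=n-q$. Let $X^*$ be a configuration in which two particles coincide exactly when they share a block.

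A polynomial in $Y=(y_1,\dots,y_n)$ that is AS under $\Gamma$ is a linear combination of products, over the blocks, of Slater determinants of distinct monomials. At most one monomial per block is constant, so there are no terms of degree below $m$. The terms of degree $m$ form a space $\mathcal T$ with basis

$$\prod_{b}\det\big[\,1,\ (y_i)_\alpha:\alpha\in\Lambda_b\,\big]_{i\in b},\qquad \Lambda_b\subseteq\{1,\dots,d\},\quad|\Lambda_b|=n_b-1.\tag{1}$$

Hence $\dim\mathcal T=\prod_b\binom d{n_b-1}$. We call

$$T_f(Y):=\lim_{t\to0^+}t^{-m}f(X^*+tY)$$

the *collision tensor* of $f$. If the blocks are $m$ pairs and some singletons, $\mathcal T$ consists of the multilinear forms in the $m$ relative positions $u_1,\dots,u_m$, and has dimension $d^m$.

**Networks.** A *network of width $w$* is a function $f=h\circ\Phi$. The features $\Phi(X)\in\mathbb R^{n\times w}$ are equivariant under $\Gamma$. The *head* $h$ is a fixed polynomial that is AS under row permutations in $\Gamma$. Width refers only to this last layer. A sum of $K$ GSDs has width $Kn$, and the real part of a sum of $K$ complex GSDs has width $2Kn$.

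We call the network *regular* if $\Phi$ is differentiable at $X^*$. When all blocks have size at most two, we also allow $\Phi$ to be a differentiable function of $X$ and the distances $|x_i-x_j|$. This includes the FermiNet with its pair streams.

**Lemma 1 (Networks satisfy a polynomial relation).** *Let $d\ge2$, and let $h$ be a head of width $w$ with $dnw<\dim\mathcal T$. Then there is a non-zero homogeneous polynomial $F$ on $\mathcal T$ such that $F(T_f)=0$ for every regular network $f=h\circ\Phi$.*

**Proof.** We have $\Phi(X^*+tY)=\Phi(X^*)+tZ(Y)+o(t)$, locally uniformly in $Y$. Here $Z$ is linear, apart from possible multiples of the $|u_j|$, which are $\Gamma$-invariant. For $i,k$ in one block $b$, the row difference $Z_i-Z_k$ changes sign when $y_i$ and $y_k$ are swapped. It therefore equals $L_b(y_i-y_k)$ for a linear map $L_b$. By equivariance, $L_b$ depends only on the block.

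The rows of $\Phi(X^*)$ agree within blocks. Apply (1) to $h$, with $w$ in place of $d$. The expansion of $h$ at $\Phi(X^*)$ has no terms below degree $m$, and its degree-$m$ term involves only row differences within blocks. So $T_f$ is a fixed polynomial function of $\Phi(X^*)$ and the $L_b$.

These data comprise $w$ numbers per singleton and $(d+1)w$ per larger block, at most $dnw-1$ in total. Thus all scalar multiples of all $T_f$ lie in the image of a polynomial map in $dnw$ variables. This image is a cone, and it is not Zariski dense. ∎

## 4 Differentiable Orbitals

This section determines the worst-case number of GSDs with $C^1$ orbitals. The lower bound is immediate from Lemma 1. The work lies in showing that there is no larger obstruction, even when collisions are nested on many scales.

Let $K_r(n,d)$ be the least $K$ such that every $C^\infty$ AS function on $(\mathbb R^d)^n$ is a sum of $K$ GSDs with $C^r$ orbitals. Put

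$$N:=\max_{n_1+\dots+n_q=n}\ \prod_b\binom d{n_b-1}.$$

For $d\le3$ we have $N=d^{\lfloor n/2\rfloor}$.

**Theorem 2 (Number of differentiable GSDs).** *For all $n\ge2$ and $d\ge1$,*

$$\frac N{dn^2}\ \le\ K_1(n,d)\ \le\ dn^4N.$$

**Proof.** Every $T\in\mathcal T$ is the collision tensor of a smooth AS function: cut off $T(X-X^*)$ near $X^*$ and anti-symmetrize. Lemma 1 now gives the lower bound for $d\ge2$. For $d=1$ it is trivial.

For the upper bound, let $\psi$ be smooth and AS. Constants $C$ may depend on $n$, $d$, $\psi$ and a bounded set containing $X$. They do not affect the count. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

*Scales.* For a partition $\mathcal P$ of the particles, let $c_i$ be the centroid of the block containing $i$. Define

$$\psi_{\mathcal P}(X):=\sum_{I\subseteq\{1,\dots,n\}}\Big(\prod_{i\in I}(x_i-c_i)\cdot\nabla_i\Big)\psi\,(c_1,\dots,c_n),$$

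where the derivatives act on $\psi$ only.

For $s\in2^{\mathbb Z}$, link each pair of particles independently with probability $\theta(|x_i-x_j|/s)$. Let $p_s(\mathcal P)$ be the probability that $\mathcal P$ is the partition into connected components. It is smooth in $X$ with gradient $O(1/s)$. The function

$$f_s:=\sum_{\mathcal P}\big(p_{s/2}(\mathcal P)-p_s(\mathcal P)\big)\psi_{\mathcal P}$$

is AS. It vanishes outside the set $\mathcal E_s$ where some distance $|x_i-x_j|$ lies in $[s/2,2s]$.

Fix $X$. For large $s$ there is a single block. For small $s$ only coinciding particles are linked, and then $\psi_{\mathcal P}(X)=\psi(X)$. Hence

$$\psi=\psi_{\rm top}+\sum_sf_s,\tag{2}$$

where $\psi_{\rm top}$ belongs to the one-block partition, and the sum is finite at each point.

*Gaps.* Choose $(d-1)\binom n2+1$ unit vectors, any $d$ of which are linearly independent. There is $C_0\ge1$ such that each $x\in\mathbb R^d$ violates $|x|\le C_0|e\cdot x|$ for at most $d-1$ of these vectors $e$. So for every $X$, one of them satisfies

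$$|x_i-x_j|\le C_0|y_i-y_j|\quad\text{for all }i,j,\qquad\text{where }y_i:=e\cdot x_i.\tag{3}$$

Given $e$, let $g_1,\dots,g_{n-1}$ be the gaps between the sorted $y_i$. If $g_k>0$, let $\mathbf 1_k\in\{0,1\}^n$ indicate the particles above gap $k$, and set

$$r_k:=\Big(\sum_{i\text{ below},\ j\text{ above}}\frac1{y_j-y_i}\Big)^{-1}.$$

Set $r_k=0$ if $g_k=0$, and let $\mathbf 1_0$ be the all-ones vector. Then $g_k/n^2\le r_k\le g_k$. Where it is positive, $r_k$ is smooth with bounded gradient.

*Charts.* A chart $\iota=(e,l,\tau)$ consists of one of our directions, a gap index $l$, and a threshold $\tau\in\{16^{-j}\tau_0:1\le j\le n-1\}$. Write $r=r_l$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $[\frac12,2]$ and to $1$ outside $(\frac14,4)$. Define

$$\kappa:=\prod_{i<j}\theta\Big(\frac{|x_i-x_j|^2}{C_0^2(y_i-y_j)^2+\tau^2r^2}\Big)\prod_{k\ne l}\zeta\Big(\frac{r_k}{\tau r}\Big)$$

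where $r>0$, and $\kappa=0$ elsewhere. It is symmetric, and on $\{r>0\}$ it is smooth with $|\nabla\kappa|\le C/r$.

Where $\kappa>0$, every gap is either *small*, meaning $r_k<\tau r/2$, or *big*, meaning $r_k>2\tau r$. The big gaps cut the particles into an ordered partition $\mathcal Q$, which is locally constant. We fix $\tau_0\le1$ so small that the first product in $\kappa$ forces every block of $\mathcal Q$ to have diameter at most $r/8$. Gap $l$ is always big.

Let $c_0=1/(2C_0n^3)$. Let $\eta\ge0$ be smooth, equal to $1$ on $[c_0,2]$, and supported in $[c_0/2,4]$. Put $\omega_{s,\iota}=\kappa^n\eta(r/s)$.

At each $X\in\mathcal E_s$, some $\omega_{s,\iota}$ equals $1$. Indeed, choose $e$ by (3). Take for $l$ the largest gap between two particles whose distance lies in $[s/2,2s]$. Then choose $\tau$ so that $(\tau/4,4\tau)$ contains none of the $n-2$ ratios $r_k/r$ with $k\ne l$.

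Let $\Omega_s=\sum_\iota\omega_{s,\iota}+\theta(4\sum_\iota\omega_{s,\iota})$. This is at least $\frac14$ everywhere, and it equals $\sum_\iota\omega_{s,\iota}$ on $\mathcal E_s$. So (2) becomes

$$\psi=\psi_{\rm top}+\sum_\iota\psi_\iota,\qquad\psi_\iota:=\sum_s\omega_{s,\iota}f_s/\Omega_s.$$

There are fewer than $dn^4$ charts. It remains to write each summand with $N$ GSDs.

*Orbitals.* Fix a chart and work where $\kappa>0$. For a block $\beta$ of $\mathcal Q$ with centroid $c_\beta$, let $z_{\beta\alpha}\in\mathbb R^n$ have entries $(x_i-c_\beta)_\alpha$ for $i\in\beta$ and $0$ otherwise. Consider families $\Lambda=(\Lambda_\beta)$ of subsets of $\{1,\dots,d\}$ with $|\Lambda_\beta|=|\beta|-1$. There are at most $N$ of them.

Let $\Delta_\Lambda$ be the determinant with the following columns $k=0,\dots,n-1$. For $k=0$ and for big $k$, take $\mathbf 1_k$. For the small gaps inside $\beta$, take the $z_{\beta\alpha}$ with $\alpha\in\Lambda_\beta$, in increasing order. Lemma 3 below gives symmetric coefficients $a_\Lambda$ with

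$$\psi_\iota=\kappa^n\sum_\Lambda a_\Lambda\Delta_\Lambda,\qquad|a_\Lambda|+r|\nabla a_\Lambda|\le Cr\prod_{k\text{ big}}r_k.\tag{4}$$

Number the families in a way that depends only on the sequence of block sizes. Let $\epsilon=1/n$, and let $o$ be the number of small gaps. The $j$th GSD uses the $j$th family $\Lambda$ and has these columns:

- Column $0$ is $\mathbf 1_0$.
- Column $k\ne0,l$ is $r_k^{1+\epsilon}\big(1-\theta(r_k/\tau r)\big)\mathbf 1_k$, defined everywhere, with $\theta(\infty)=0$ and value $0$ where $r_k=0$. Where $\kappa>0$ and $k$ is small, add $\kappa r^\epsilon$ times column $k$ of $\Delta_\Lambda$.
- Column $l$ is $\kappa^{n-o}r^{-\epsilon o}a_\Lambda\prod_{k\text{ big},\,k\ne l}r_k^{-1-\epsilon}\cdot\mathbf 1_l$ where $\kappa>0$, and $0$ elsewhere.

Terms involving $\Lambda$ are set to zero where there is no $j$th family. All columns are equivariant. The determinant is $\kappa^na_\Lambda\Delta_\Lambda$ where $\kappa>0$, and zero elsewhere. So the $N$ determinants sum to $\psi_\iota$.

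*Differentiability.* Let $u$ be a $C^1$ function on $\{r_k>0\}$ with $|u|+r_k|\nabla u|\le Cr_k^{1+\epsilon}$. Its extension by zero is $C^1$, because $r_k\le g_k$ and $g_k$ is Lipschitz.

The first part of column $k$ satisfies this bound, since its cutoff varies only where $r\asymp r_k$. The added part satisfies it with $r$ in place of $r_k$, since blocks have diameter at most $r/8$. For column $l$, use (4) and $r_k>2\tau r$ for big $k$. This gives the bound $Cr^{2-\epsilon(n-2)}=Cr^{1+2\epsilon}$.

Finally, consider a boundary point of $\{\kappa>0\}$ with $r>0$. The division into small and big gaps extends to a neighbourhood of it. There the terms involving $\Lambda$ are $\kappa$ times smooth functions. ∎

**Lemma 3 (Expansion at one scale).** *The expansion (4) holds, with coefficients that are smooth on $\{r>0\}$ for each fixed $\mathcal Q$. Moreover, $\psi_{\rm top}$ is a sum of at most $N$ smooth GSDs.*

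**Proof.** At a given point only boundedly many $s$ contribute to $\psi_\iota$. They satisfy $s\asymp r$ and $r\le4s$, so the blocks of $\mathcal Q$ have diameter at most $s/2$. Every $\mathcal P$ occurring in $f_s$ is therefore coarser than or equal to $\mathcal Q$, and its blocks have diameter at most $2ns$. Since the probabilities sum to one, we may replace $\psi_{\mathcal P}$ by $\psi_{\mathcal P}-\psi_{\mathcal Q}$ in $f_s$. It suffices to expand this difference with the bound in (4).

On a bounded set, Fourier inversion writes $\psi$ as a rapidly convergent integral of determinants with rows $\varphi(x_i)$, where $\varphi(x)=(e^{\mathrm i\xi_j\cdot x})_{j\le n}$. All constants below grow polynomially in $\xi$, so we may treat one such determinant.

Then $\psi_{\mathcal P}$ is the determinant with rows $\varphi(c_i)+D\varphi(c_i)(x_i-c_i)$. If the block $\beta$ of $\mathcal Q$ lies in the block $b$ of $\mathcal P$, put

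$$R_\beta=\varphi(c_b)+D\varphi(c_b)(c_\beta-c_b),\qquad R_{\beta\alpha}=\partial_\alpha\varphi(c_b).$$

Let $\beta_1$ be the lowest block, and let $\beta_k^\pm$ be the blocks adjacent to a big gap $k$. The matrix equals

$$\mathbf 1_0R_{\beta_1}+\sum_{k\text{ big}}\mathbf 1_k\big(R_{\beta_k^+}-R_{\beta_k^-}\big)+\sum_{\beta,\alpha}z_{\beta\alpha}R_{\beta\alpha}.\tag{5}$$

For fixed $\beta$, the $z_{\beta\alpha}$ span at most $|\beta|-1$ dimensions. So the only minors that survive in the Cauchy–Binet formula are the $\Delta_\Lambda$. The coefficient of $\Delta_\Lambda$ is the determinant of the corresponding row vectors in (5). It is a linear expression in derivatives of $\psi$ at $(c_1,\dots,c_n)$, so it is smooth and independent of the Fourier representation.

Measure these rows by the submultiplicative quantity $|u|+s|\nabla u|$. For $\mathcal P=\mathcal Q$, the three kinds of rows in (5) have sizes $O(1)$, $O(r_k)$ and $O(1)$. The middle estimate uses the first product in $\kappa$ and $s\le Cr_k$. Passing from $\mathcal Q$ to $\mathcal P$ changes them by $O(s^2)$, $O(s^2)$ and $O(s)$, by Taylor's theorem. So the determinant changes by $O(s\prod_{k\text{ big}}r_k)$, as required.

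Summing over $\mathcal P$ makes the coefficients symmetric. The same expansion with a single block proves the claim about $\psi_{\rm top}$. ∎

## 5 Smooth Orbitals

The orbitals above are only $C^1$. This section shows that requiring $C^\infty$ raises the exponential rate.

Let $\mathcal A$ be the space of AS polynomials, and let $\mathfrak m$ be the symmetric polynomials without constant term. Put $a(n,d)=\dim\mathcal A/\mathfrak m\mathcal A$.

**Theorem 4 (Number of smooth GSDs).** *We have*

$$\frac{a(n,d)}{n\binom{n+d-1}d}\le K_\infty(n,d)\le a(n,d).$$

*In particular $\mathrm{Cat}_n/n^3\le K_\infty(n,2)\le\mathrm{Cat}_n$, where $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}n$. The lower bound $\mathrm{Cat}_n/n^3$ holds for every $d\ge2$.*

**Proof.** Choose $a(n,d)$ Slater determinants of monomials that form a basis modulo $\mathfrak m\mathcal A$. By induction on degree, they generate $\mathcal A$ over the symmetric polynomials. For a compact group, generators of the polynomial equivariant maps also generate the smooth equivariant maps over the smooth invariants [Poé76]. Absorbing each symmetric coefficient into one column gives the upper bound.

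For the lower bound, work modulo the ideal $I$ generated by $\mathfrak m$. Anti-symmetrization shows that $I\cap\mathcal A=\mathfrak m\mathcal A$. For a linear form $\lambda$, the value $\lambda(x_1)$ is a root of $\prod_j(t-\lambda(x_j))$, so $\lambda(x_1)^n\in I$. Hence $I$ contains every monomial of degree $n$ in a single particle. In particular, Taylor series at $0$ have well-defined classes modulo $I$.

The first entry of an orbital is symmetric in $x_2,\dots,x_n$. Its Taylor polynomials are therefore polynomials in $x_1$ and the power sums of the other particles [Wey46]. Modulo $I$, they are polynomials in $x_1$ alone, of degree below $n$. Equivariance determines the other entries. So the class of a sum of $K$ GSDs depends polynomially on $Kn\binom{n+d-1}d$ numbers, and these classes must fill $\mathcal A/\mathfrak m\mathcal A$.

Haiman proved that $a(n,2)=\mathrm{Cat}_n$ [Hai02]. Restricting the particles to a plane gives $K_\infty(n,d)\ge K_\infty(n,2)$. ∎

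## 6 Ground States

From here on $d=3$. We state the main theorem and reduce it to a property of collision tensors of ground states.

**Hamiltonians.** Let

$$H_v=-\Delta+U_v,\qquad U_v(X)=\sum_i(V+v)(x_i)+\sum_{i<j}W(x_i-x_j),$$

with real potentials satisfying the following assumptions.

- $V$ is smooth away from finitely many nuclei $R_a$, and $|V(x)|\le C+C\sum_a|x-R_a|^{-1}$.
- $W$ is even and smooth away from $0$, with $|W(x)|\le C/|x|$ and Fourier transform $0<\widehat W(k)\le C/|k|^2$.
- $v$ is smooth and supported in a fixed closed ball $B$.

The main example is $W=1/|x|$. The softened interaction $(|x|^2+a^2)^{-1/2}$ also qualifies.

**Spin.** States of total spin $S$ are functions $\Psi:\mathbb R^{3n}\to\mathbb S$ with $\Psi(\pi X)=\pi\Psi(X)$ for all permutations $\pi$. Here $\mathbb S$ is the real orthogonal irreducible representation of the symmetric group whose Young diagram has columns of lengths $n/2\pm S$. Let $\mathfrak h$ be the space of such functions in $H^1$.

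Fix a spin assignment $n=n_\uparrow+n_\downarrow$ with $|n_\uparrow-n_\downarrow|\le2S$. There is a unit vector $\varsigma\in\mathbb S$ on which permutations of equal spins act by their sign. The FermiNet models the scalar function $\psi=\langle\varsigma,\Psi\rangle$. The spinless case is $S=n/2$, $n_\uparrow=n$.

Let $\mathcal V$ be the set of $v$ for which the bottom of the spectrum of $H_v$ in this spin sector is an isolated eigenvalue of finite multiplicity. It is open in the $C^\infty$ topology. It contains $0$ exactly when the unperturbed system is bound in this sense.

Put $m=\lfloor n_\uparrow/2\rfloor+\lfloor n_\downarrow/2\rfloor\ge n/2-1$, and assume $m\ge1$. Fix $X^*$ in which $m$ disjoint pairs of equal spin collide. There are no other collisions, and all particles lie outside $B$ and away from the nuclei. Then $\dim\mathcal T=3^m$.

**Theorem 5 (Generic ground states need exponentially many GSDs).** *Under these assumptions, fix a head $h$ of width $w<3^{m-1}/n$. For $v$ in an open dense subset of $\mathcal V$, the ground state $\psi_v$ in the spin sector is unique up to scale, and no regular network $f=h\circ\Phi$ satisfies $|\psi_v|\le C|f|$ near $X^*$ for any constant $C$.*

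*In particular, if $K<3^{m-1}/n^2$, then for an open dense set of $v\in\mathcal V$ there is no representation*

$$\psi_v=J\cdot\sum_{k=1}^K\det\Phi^k$$

*with $J$ locally bounded and orbitals differentiable in positions and distances.*

Theorem 5 follows from the next result, which is proved in Section 7. Collision tensors of eigenfunctions are defined in Lemma 7 below.

**Theorem 6 (Ground states satisfy no polynomial relation).** *Under the same assumptions, let $F$ be a non-zero homogeneous polynomial on $\mathcal T$. The set of $v\in\mathcal V$ whose ground state is non-degenerate and has $F(T_{\psi_v})\ne0$ is open and dense.*

**Proof of Theorem 5.** Take $F$ from Lemma 1 and $v$ from Theorem 6. The assumed inequality gives $|T_{\psi_v}|\le C|T_f|$, and $T_{\psi_v}\ne0$. As functions of a single $u_j$, both tensors are real linear forms, and the first vanishes on the kernel of the second. So their ratio is locally constant where $T_f\ne0$. Hence $T_{\psi_v}$ is a multiple of $T_f$, and $F(T_{\psi_v})=0$. This is a contradiction. ∎

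**Sharpness.** If $V$ and $W$ are smooth, then so is $\psi_v$. By Theorem 2 it is a sum of $3n^4\,3^{\lfloor n/2\rfloor}$ GSDs with $C^1$ orbitals on every bounded region. To apply that theorem with spin, cut $\psi_v$ off, translate the spin-down particles far away, and anti-symmetrize. So for smooth potentials the rate in Theorem 5 is optimal.

**Approximation.** Let $K$ and $v$ be as in Theorem 5, and suppose sums of $K$ GSDs converge to $\psi_v$ in $L^2$. Their orbitals cannot stay bounded in $C^2$ near $X^*$, as functions of positions and distances. Otherwise Arzelà–Ascoli would give an exact regular representation near $X^*$.

**Collision tensors of eigenfunctions.** Coulomb eigenfunctions have harmonic polynomials as leading terms [HHS94]. We need a version that controls the dependence on the solution. Call a function *odd* if it is odd in each $u_j$. Let $\mathbb B_\varepsilon$ be the ball about $X^*$ of small radius $\varepsilon\in2^{\mathbb Z}$. On it, $U=U_v$ does not depend on $v$.

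**Lemma 7 (Leading term of a solution).** *There are bounded linear maps $T_E:H^1_{\rm odd}(\mathbb B_\varepsilon)\to\mathcal T$, entire in $E$, such that every odd solution of $(-\Delta+U-E)\psi=0$ satisfies*

$$t^{-m}\psi(X^*+t\,\cdot)\to T_E\psi$$

*in $H^1$ of the unit ball, along $t=2^{-k}\varepsilon$. Given $E$, if $\varepsilon$ is small enough, every tensor in $\mathcal T$ arises from such a solution.*

**Proof.** Equip the odd $H^1$ functions on the unit ball with the Dirichlet inner product. Let $\Pi$ be the orthogonal projection onto the harmonic ones, and let $Dy=2^my(\cdot/2)$. Odd harmonic polynomials have degree at least $m$, and those of degree $m$ form $\mathcal T$. So $D\Pi$ is the identity on $\mathcal T$, and it maps $\mathcal T^\perp$ to itself with norm at most $\frac12$.

Let $y_k$ be the rescaled solution at $t=2^{-k}\varepsilon$. The weak equation says $y_k-\Pi y_k=G_ky_k$, where the operator $G_k$ maps into $H^1_0$ and is affine in $E$. Since $|U|\le C+C\sum_j|u_j|^{-1}$, Hardy's inequality gives $\|G_k\|\le C2^{-k}\varepsilon$ for bounded $E$. Thus

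$$y_{k+1}=(D\Pi+DG_k)y_k.$$

Run this recursion from an arbitrary $y_0$. The errors are summable, so the $y_k$ stay bounded. Their $\mathcal T$-components converge and their other components tend to zero. The limit defines $T_E$. Convergence is locally uniform in complex $E$, so $T_E$ is entire.

The limit differs from the $\mathcal T$-component of $y_0$ by $O(\varepsilon)\|y_0\|$. For small $\varepsilon$ and $T\in\mathcal T$, the function $y_0=(1-G_0)^{-1}T$ solves the rescaled equation. Its limit is linear in $T$ and equals $T+O(\varepsilon)\|T\|$. So every tensor occurs. ∎

For $\Psi\in\mathfrak h$ we write $T_E\Psi$ for $T_E\langle\varsigma,\Psi\rangle$.

## 7 From One-Body to Many-Body Potentials

This section proves Theorem 6. Openness follows from Lemma 7 and the continuity of a simple eigenpair. For density, we assume a relation and extend it in five steps: to scalar conductivities, matrix conductivities, rearrangements of space, two-body potentials and $n$-body potentials. A sixth step gives a contradiction.

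**The assumed relation.** Suppose the set in Theorem 6 misses a non-empty open subset of $\mathcal V$. Choose $v_0$ in that subset with the least ground state multiplicity $M$. Multiplicity is upper semicontinuous, so it equals $M$ near $v_0$. Absorb $v_0$ into $V$, and write $H=-\Delta+U$. If $M\ge2$, replace $F$ by $0$. In either case:

$$\text{for all $v$ small in $C^\infty$, the ground space of $H_v$ has dimension $M$, and $F\circ T_E$ vanishes on it.}\tag{6}$$

**Generalized problems.** Let $Q\subset B$ be a small open cube away from the nuclei. A *datum* $c=(a,\rho,U')$ consists of a symmetric matrix field $a(x)$, a weight $\rho(x)$, and a symmetric potential $U'(X)$. The first two are bounded and uniformly positive, and equal $I$ and $1$ outside $Q$. The potential is infinitesimally form-bounded, and equals $U$ when no particle is in $Q$. On $\mathfrak h$ define the quadratic forms

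$$q_c(u)=\int\sum_i\langle a(x_i)\nabla_iu,\nabla_iu\rangle\prod_{k\ne i}\rho(x_k)+U'|u|^2\prod_k\rho(x_k),\qquad\mu_c(u)=\int|u|^2\prod_k\rho(x_k).$$

Let $E_1\le E_2\le\cdots$ be the min-max values of $q_c/\mu_c$. Near $X^*$, eigenfunctions solve the original differential equation, so they have collision tensors. We call $c$

- *gapped* if $E_M<E_{M+1}$;
- *special* if it is gapped, $E_1=E_M$, and $F\circ T_{E_1}$ vanishes on the ground space;
- *near* if its two forms are within $\delta$ of those of $(I,1,U)$, as bounded forms on $\mathfrak h$.

These words apply to a potential $U'$ through the datum $(I,1,U')$.

**Lemma 8 (Continuation and limits).** *There is $\delta>0$, independent of $Q$, such that near data are gapped and the following hold.*

*(i) If an analytic family of gapped data over a connected open set is special on a non-empty open subset, then it is special everywhere.*

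*(ii) Let $c_t$ be near and special, and let $c$ be near. Suppose that whenever eigenfunctions of $c_t$ converge weakly in $\mathfrak h$ along a subsequence, with eigenvalues tending to $E$, the limit solves the eigenvalue equation of $c$ at $E$. Then $c$ is special.*

**Proof.** Let $\mathfrak g$ be the ground space of $H$, and let $\mathfrak h'$ be its $L^2$-orthogonal complement in $\mathfrak h$. Fix $E_*$ in the gap above the ground state energy. For small $\delta$ and all near $c$, we have $-C\le E_1\le E_M<E_*$, and $q_c-E_*\mu_c$ is uniformly coercive on $\mathfrak h'$. So near data are gapped.

(i) By analytic perturbation theory [Kat66], the span of the lowest $M$ eigenfunctions locally has an analytic basis. In it the operator is an analytic matrix $L$. Being special means that $L$ is scalar and that $F\circ T_{\operatorname{tr}L/M}$ vanishes on the span. These are analytic equations.

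(ii) By coercivity, the ground space of $c_t$ is the graph of a uniformly bounded map $\mathfrak g\to\mathfrak h'$. Along a subsequence, these maps converge weakly and the eigenvalues converge to some $E\le E_*$. The limiting graph consists of eigenfunctions of $c$ at $E$ and has dimension $M$. So it is the ground space. The collision tensors converge by Lemma 7. ∎

The hypothesis of (ii) holds if $a$ and $\rho$ converge boundedly almost everywhere with the potential fixed. By Rellich's theorem, it also holds if only the potential varies and it converges weakly in $L^2_{\rm loc}$.

**Step 1: Scalar conductivities.** Let $\omega=1+z\eta$ with $\eta\in C_c^\infty(Q)$, and put $v=\Delta\omega/\omega$. The substitution $\Psi=u\prod_i\omega(x_i)$ turns $H_v$ into the datum $(\omega^2I,\omega^2,U)$ and changes nothing near $X^*$. By (6), this datum is special for small $z$.

By Lemma 8(i), it is special whenever $\|\omega-1\|_\infty$ is below a fixed constant, however large the derivatives of $\omega$ are. Taking limits almost everywhere, $(\sigma I,\sigma,U)$ is special for all measurable $\sigma$ uniformly close to $1$.

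**Step 2: Matrix conductivities.** Let $a$ be constant on each cube of a finite subdivision of $Q$, with $(1-\delta')I\le a\le I$ for a small $\delta'>0$. On each cube, use orthonormal coordinates $y^1,y^2,y^3$ in which $a=\operatorname{diag}(a_1,a_2,a_3)$. Put

$$\sigma_t=\prod_{j=1}^3\sigma_j(ty^j),$$

where $\sigma_j$ is periodic and takes the values $1\pm\sqrt{1-a_j}$ on its two half-periods. Its arithmetic mean is $1$ and its harmonic mean is $a_j$.

Fix for each particle one of these cubes or the exterior of $Q$. On the resulting region, $\Sigma_t=\prod_i\sigma_t(x_i)$ is a product of periodic functions of single orthogonal coordinates. The cell problems of homogenization are therefore one-dimensional. The effective coefficient in each direction is the harmonic mean of that factor times the arithmetic means of the others. So the effective matrix is $a^*=\bigoplus_ia(x_i)$.

The periodic homogenization theorem [JKO94, Ch. 1] states that if $u_t\rightharpoonup u$ in $H^1_{\rm loc}$ and $\operatorname{div}(\Sigma_t\nabla u_t)$ is precompact in $H^{-1}_{\rm loc}$, then $\Sigma_t\nabla u_t\rightharpoonup a^*\nabla u$. For eigenfunctions, this divergence is $(U-E_t)\Sigma_tu_t$. It is bounded in $L^2$ by Hardy's inequality, and tends weakly to $(U-E)u$. Hence $(a,1,U)$ is special by Lemma 8(ii).

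Limits almost everywhere give all measurable $a$ between $(1-\delta')I$ and $I$. This set has non-empty interior in $L^\infty(Q)$. By Lemma 8(i), $(a,1,U)$ is special whenever $a$ can be joined to $I$ by an $L^\infty$-continuous path along which the datum is gapped.

**Step 3: Rearrangements.** Let $P$ be a doubly stochastic operator on functions on $Q$, extended by the identity outside $Q$. Define

$$U_P=\sum_i(PV)(x_i)+\sum_{i<k}\big((P\otimes P)W\big)(x_i,x_k),\tag{7}$$

where $W$ stands for the kernel $W(x-y)$.

The difference $U_P-U$ is a sum of terms, each supported where some $x_i\in Q$. Since $P$ contracts $L^2$, each term has norm $O((\operatorname{diam}Q)^{1/2})$ in $L^2(dx_i)$, uniformly in the other variables. By Sobolev's inequality, we may fix $Q$ so small that every $U_P$ is near.

Let $\phi$ be the time-one map of a smooth, time-dependent, divergence-free vector field compactly supported in $Q$. Let $P$ be composition with $\phi$. Changing variables by $\phi$ in every particle identifies

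$$(I,1,U_P)\qquad\text{with}\qquad\big((D\phi\,D\phi^\top)\circ\phi^{-1},\,1,\,U\big),$$

and preserves collision tensors. The left datum is near at every time of the flow, so the right datum stays gapped. Step 2 shows that both are special.

We now use the approximation theorem of Neretin and Brenier–Gangbo [BG03]. On a cube of dimension at least two, every doubly stochastic measure is a weak limit of the graph measures of such maps $\phi$. The composition operators are $L^2$ isometries, so they and their tensor powers converge weakly. The corresponding potentials (7) then converge weakly in $L^2_{\rm loc}$. Thus $U_P$ is special for every doubly stochastic $P$.

**Step 4: Two-body potentials.** This step uses the interaction. Take finitely many $f_j,\nu_j\in C_c^\infty(Q)$ with integral zero. Let $P_0$ be averaging over $Q$, and set

$$Pu=(1-s)u+sP_0u+z\sum_jf_j\int\nu_ju.$$

This is doubly stochastic when $0<s<1$ and $|z|/s$ is small. The potential (7) is polynomial in $(s,z)$. By Lemma 8(i), it is special in a whole neighbourhood of $(0,0)$.

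Since $\widehat W>0$, the form $\int\nu\,(W*\nu')$ is an inner product. Choose the $\nu_j$ orthonormal for it, with $\int\nu_jV=0$. At $s=0$ the potential is

$$U+z\sum_j\sum_{i\ne k}f_j(x_i)(W*\nu_j)(x_k)+z^2\sum_j\sum_{i<k}f_j(x_i)f_j(x_k).\tag{8}$$

The bound $\widehat W\le C/|k|^2$ gives $\|\nabla(W*\nu_j)\|_2\le C$, hence $\|W*\nu_j\|_6\le C$. So (8) is near, and therefore special, on an interval of $z$ that does not depend on the $\nu_j$.

Let the $\nu_j$ move out along an infinite orthonormal sequence. By Bessel's inequality, $W*\nu_j\rightharpoonup0$. Lemma 8(ii) shows that (8) remains special when its middle term is removed.

Call a bounded potential $A$ *allowed* if $U+zA$ is special for all small $z\ge0$. Suppose all members of a convex cone are allowed. Applying Lemma 8(i) along rays shows that all small positive combinations of finitely many members give special potentials. A second application shows that the whole linear span is allowed.

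We have just found such a cone. By polarization, $\sum_{i\ne k}f(x_i)g(x_k)$ is allowed for all $f,g\in C_c^\infty(Q)$ with integral zero.

**Step 5: $n$-body potentials.** Choose open balls $B_1,\dots,B_n\subset Q$ with disjoint closures, and write $[f]=\sum_if(x_i)$. Let $\mathcal G_p$ be the span of products of $p$ factors $[g]$, where each $g\in C_c^\infty(B_2\cup\dots\cup B_n)$ has integral zero.

Suppose $[f]G$ is allowed for all $G\in\mathcal G_p$ and all $f\in C_c^\infty(B_1)$ with integral zero. By Step 4 this holds for $p=1$. We show that it then holds for $\mathcal G_{2p}$, even without the condition on $\int f$.

Given finitely many $f_j\in C_c^\infty(B_1)$ and $G_j\in\mathcal G_p$, indexed by $j\ge1$, let $b_t$ be the vector field on $\mathbb R^{3n}$ whose $x_i^1$-component is

$$\sum_j\sin(jtx_i^1)f_j(x_i)G_j(X),$$

and whose other components vanish. The function $G_j$ does not depend on $x_i$ while $x_i\in B_1$. So $\operatorname{div}b_t$ is allowed by assumption. Its form norm is at most $2\|b_t\|_\infty$. Hence $U+z\operatorname{div}b_t$ is near and special on an interval of $z$ independent of $t$.

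Put $J_t=-\sum_{i,j}(jt)^{-1}\cos(jtx_i^1)f_j(x_i)G_j$. Then $J_t\to0$ and $\nabla J_t-b_t\to0$ uniformly. Write a component of an eigenfunction as $e^{zJ_t}w_t$, and test its equation with $e^{zJ_t}\varphi$ for $\varphi\in C_c^\infty$. This gives

$$\int e^{2zJ_t}\Big(\nabla w_t\cdot\nabla\varphi+z(\nabla J_t-b_t)\cdot\nabla(w_t\varphi)+\big(U-E_t+z^2|\nabla J_t|^2-2z^2b_t\cdot\nabla J_t\big)w_t\varphi\Big)=0.$$

The weak limit of $|b_t|^2$ is $\frac12\sum_j[f_j^2]G_j^2$. By Lemma 8(ii), $-\sum_j[f_j^2]G_j^2$ is allowed. These potentials form a convex cone whose span contains $[f]G$ for all $f\in C_c^\infty(B_1)$ and $G\in\mathcal G_{2p}$. This completes the induction.

Now take a power of two $p\ge2n-2$, and assign at least two of the $p$ factors to each of $B_2,\dots,B_n$. The product $[f]G$ vanishes unless each of the $n$ balls contains exactly one particle.

Every $g\in C_c^\infty(B_k)$ is a product of any given number $j\ge2$ of test functions with integral zero. Indeed, $g=(g-\alpha)(\chi-\beta)^{j-1}$, where $\chi=1$ on the support of $g$, the supports of $\chi,\alpha,\beta$ are disjoint, $\int\alpha=\int g$ and $\int\beta=\int\chi$.

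Thus the symmetrization of any product of test functions on $\mathbf B=B_1\times\dots\times B_n$ is allowed. By linearity and uniform approximation, **the symmetrization of every $A\in C_c^\infty(\mathbf B)$ is allowed.** We use the same letter for $A$ and its symmetrization.

**Step 6: The contradiction.** A scalar potential acts identically on all spin components. To separate them we use the second variation.

**Lemma 9 (The second variation has infinite rank).** *Let $\Psi\ne0$ be a ground state of $H'=H+A_0$, where $A_0\in C_c^\infty(\mathbf B)$ is small. Let $E$ be its energy and $R$ the reduced resolvent at $E$. Let $G\in\mathfrak h$ solve $(H'-E)G=0$ outside the permuted copies of $\overline{\mathbb B}_{\varepsilon/2}$. If the bilinear form*

$$b_G(A,A')=\langle G,ARA'\Psi\rangle+\langle G,A'RA\Psi\rangle$$

*on $C_c^\infty(\mathbf B)$ has finite rank, then $G=0$ outside those balls.*

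**Proof.** On $\mathbf B$ the operator is scalar and elliptic with smooth coefficients. So on $\mathbf B\times\mathbf B$ the kernel of $R$ is $\gamma(X,Y)\,\mathrm{Id}_{\mathbb S}$ plus a smooth kernel. Here $\gamma$ is a symmetric parametrix with $\gamma\sim c|X-Y|^{2-3n}$ and $c\ne0$. Up to a constant factor and a smooth term, $b_G$ has kernel $\gamma\Theta$, where

$$\Theta(X,Y)=\langle G(X),\Psi(Y)\rangle+\langle G(Y),\Psi(X)\rangle.$$

The associated operator is symmetric, has finite rank, and maps test functions to smooth functions. Its kernel is therefore smooth, and so is $\gamma\Theta$.

Fix $Y$, and suppose $\Theta(\cdot,Y)\not\equiv0$. This function solves the scalar eigenvalue equation. By strong unique continuation [Aro57], it has a first non-zero Taylor term $p(Z)$ at $Y$, and $p$ is harmonic. Smoothness of $\gamma\Theta$ forces $|Z|^{2-3n}p(Z)$ to be a polynomial, so $|Z|^2$ divides $p$. No non-zero harmonic polynomial has this property. Hence $\Theta=0$.

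The values of $\Psi$ on $\mathbf B$ span $\mathbb S$. Otherwise some component would vanish there, hence everywhere by unique continuation, contradicting irreducibility. So $\Theta=0$ implies that $G=L\Psi$ on $\mathbf B$ for a constant skew-symmetric matrix $L$.

The complement of the balls and of the singularities of $U$ is connected, since the singularities have codimension three. By unique continuation, $G=L\Psi$ throughout it. Equivariance now shows that $L$ commutes with all permutations. The representation $\mathbb S$ is absolutely irreducible, so $L$ is scalar. Being skew-symmetric, it is zero. ∎

**Proof of Theorem 6.** First suppose $M\ge2$, and take orthonormal ground states $G,\Psi$ of $H$. By Step 5, no small perturbation $zA$ splits the eigenvalue. So $H+zA$ has a ground state $u_z=\Psi-zRA\Psi+O(z^2)$ whose projection to the original ground space is $\Psi$. Pairing its equation with $G$ gives $\langle G,Au_z\rangle=0$, hence $\langle G,ARA\Psi\rangle=0$. Thus $b_G=0$. Lemma 9 and unique continuation give $G=0$, a contradiction.

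Now suppose $M=1$. By Step 5, $F$ vanishes on the collision tensors of the ground states of $H+A$, for all $A\in C_c^\infty(\mathbf B)$ in a small open supremum-norm ball. Replace $F$ by a non-zero homogeneous polynomial of least degree with this property. Then $\lambda=dF$ is non-zero at the tensor belonging to some $A_0$.

Let $\Psi,E,R$ belong to $H'=H+A_0$, with $\|\Psi\|_2=1$. Normalize the ground state $\Psi_A$ of $H'+A$ by $\langle\Psi_A,\Psi\rangle=1$, and let $\tau(A)=T_{E(A)}\Psi_A$. Differentiating $F(\tau(A))=0$ twice at $A=0$ gives

$$\lambda\big(\tau''[A,A']\big)=-d^2F\big(\tau'[A],\tau'[A']\big).$$

The right side has finite rank, since $\mathcal T$ is finite-dimensional. Second-order perturbation theory gives

$$E''=-b_\Psi,\qquad\Psi''[A,A']=R(A-E'[A])RA'\Psi+R(A'-E'[A'])RA\Psi.$$

Terms with a factor $E'[A]$ or $E'[A']$ have finite rank. Therefore $b_G$ has finite rank for

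$$G=R\ell-\lambda\big((\partial_ET_E)\Psi\big)\Psi,\qquad\ell=\lambda\circ T_E\in\mathfrak h^*.$$

Here we construct $T_E$ on $\mathbb B_{\varepsilon/2}$, with $\varepsilon$ small enough for the last statement of Lemma 7. Euler's identity gives $\ell(\Psi)=(\deg F)F(\tau(0))=0$, so $(H'-E)G=\ell$. By Lemma 9, $G$ is supported in the copies of $\overline{\mathbb B}_{\varepsilon/2}$.

Let $y$ be any odd scalar solution on $\mathbb B_\varepsilon$. Multiply $y\varsigma$ by a radial cutoff equal to $1$ on $\mathbb B_{3\varepsilon/4}$, and extend it equivariantly to $u\in\mathfrak h$. Then $u$ solves the equation near the support of $G$, so

$$\lambda(T_Ey)=\ell(u)=\langle G,(H'-E)u\rangle=0.$$

By Lemma 7, the tensors $T_Ey$ fill $\mathcal T$. Hence $\lambda=0$, a contradiction. ∎

## 8 Discussion

**Summary.** Near $m$ simultaneous pair collisions, a wave function in three dimensions has $3^m$ leading coefficients. A sum of $K$ differentiable GSDs controls them through at most $3n^2K$ numbers. One-body perturbations, acting through the interaction, leave no polynomial relation among these coefficients for the ground state. So for exact representation, the number of determinants is a real limitation, and a larger network does not remove it. For smooth targets and $C^1$ orbitals, Theorem 2 shows that collision tensors account for the whole exponential cost.

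**Limitations.** Theorem 5 is a generic statement and does not decide any particular unperturbed molecule. It gives no lower bound on the energy error when derivatives of the orbitals may grow. It does not cover ReLU orbitals, or heads such as Pfaffians whose inputs are indexed by pairs of particles.

**Open problems.** We do not know whether the upper bound extends to wave functions with Coulomb cusps. The exponential rate of $K_r(n,d)$ for $1<r<\infty$ remains to be found, as does that of $K_\infty(n,3)$. For practice, it would be useful to estimate how far the collision tensors of specific molecules lie from those of $K$ determinants.

## A List of Notation

| Symbol | Explanation |
|---|---|
| AS, GSD | anti-symmetric, generalized Slater determinant |
| $n,\ d$ | number and dimension of particles |
| $\Phi,\ h,\ w$ | equivariant features, polynomial head, width |
| $X^*,\ m$ | collision configuration, degree of the leading term there |
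| $T_f\in\mathcal T$ | collision tensor of $f$ |
| $K_r(n,d)$ | number of GSDs with $C^r$ orbitals needed for all smooth AS functions |
| $N$ | largest possible dimension of $\mathcal T$ |
| $V,\ v,\ W$ | external potential, its perturbation, pair interaction |
| $\mathcal V$ | perturbations with a bound ground state in the spin sector |
| $\mathbb S,\ \mathfrak h$ | representation for total spin $S$, equivariant $H^1$ functions |
| $[f]$ | the one-body sum $\sum_if(x_i)$ |
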